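# EVaR Optimization from Samples: The Robustness Radius and the Exact Order of the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic value-at-risk (EVaR) is the worst expected cost over a Kullback-Leibler (KL) ball, so it is expected to protect a policy against errors in the model. This paper asks whether it does so when the model is estimated from data. We consider Markov decision processes (MDPs) with horizon $T$ and $K$ state-action pairs, driven by an observed noise whose law is known only through $N$ samples. Tabular MDPs with a generative model are a special case.

We first show that sample average approximation can fail at every fixed confidence level. Until $N$ is of order $T^2$, all EVaR-optimal policies of the empirical MDP may incur almost the largest possible cost. Our main theorem shows that such failures can always be repaired. For an arbitrary planning algorithm, we execute its plans so that the true system reproduces the simulated law of the final state, up to squared Hellinger distance $O(T\ln K/N)$ after averaging over the data. Consequently, a KL radius of order $T\ln(KN)/N$ protects against sampling error, while a radius of order $T\ln K/N$ is necessary. Finally, finding an $\epsilon$-optimal policy for $\mathrm{EVaR}_\alpha$ with probability $1-\delta$ takes

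$$\Theta\Big(T\ln\frac K\delta\,\Big[\frac1{\alpha\epsilon^2}+\frac{\alpha^{-1/\epsilon}}{\epsilon}\Big]\Big)$$

samples, with absolute constants, whenever $K\ge(1+\ln(1/\alpha))/\epsilon$.

## I. Introduction

In reinforcement learning (RL), a policy is often computed in one model and used in another. A standard safeguard is to replace the expected cost by a coherent risk measure, whose dual representation is a worst case over a set of distributions. For entropic value-at-risk (EVaR) [1] at confidence level $\alpha$, this set is the Kullback-Leibler (KL) ball of radius $\ln(1/\alpha)$.

For this reason, Ni and Lai [2] proposed to minimize the EVaR of the total cost of a Markov decision process (MDP). When the transition kernel is unknown, they replace it by its sample average approximation (SAA), and they leave the sample complexity open. Hau et al. [3] showed that the decomposition behind the Bellman equation of [2] is not exact, and we do not use it. With a known kernel, EVaR can be optimized through a family of exponential-utility problems [4].

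The original motivation raises a further question: does EVaR protect against the error of an estimated kernel? The dual representation does not answer it. The KL divergence of the true kernel from the empirical one is infinite as soon as one possible transition is missing from the data. Moreover, the same samples are used at every step, and the policy depends on all of them.

For risk-neutral discounted tabular MDPs, the sample complexity is well understood [5]–[9], now up to absolute constants [8]. The leave-one-out analyses of SAA in [6], [7] rely on stationary policies and on independent samples for different state-action pairs. For static risk measures, including KL balls, Chávez and Li [10] use fresh samples at every stage, which lets the noise law vary with time. When the total cost is normalized to $[0,1]$, their bounds for policy optimization grow at least as $T^2$ for tabular MDPs and $T^3$ for noise-driven systems. Li [11] treats the one-stage problem. Divergence balls are also known to give out-of-sample guarantees in one-stage problems [12], [13].

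In this paper, we answer the question for systems driven by an i.i.d. noise of arbitrary unknown law. We first show that the answer is negative for SAA itself (Theorem 1). We then show that the remedy lies in how a plan is executed. Our controller inserts each observed noise value into its data set, plans on random subsamples, and copies the action of a simulated run that has reached its current state. For any planner, the resulting law of the final state is close to the simulated one (Theorem 2). No optimality or stability of the planner is required, and the size of the noise space does not enter. From this we obtain the KL radius that absorbs sampling error (Theorem 3) and the sample complexity of EVaR optimization up to absolute constants (Theorem 4).

Several ingredients have precedents. Selecting one sample from each pair is the device behind conditional mutual information [14], and subsampling is known to control adaptive reuse of data [15]. Matching state-action marginals goes back to Derman and Strauch [16]. Bounding what a finite-memory process learns about its sample appears in streaming indistinguishability [17]. The new step is to combine these ideas with the insertion of real observations into the data.

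Section II collects background. Section III formulates the problem and shows that SAA fails. Section IV presents the execution rule and the robustness radius, and Section V the sample complexity. Section VI gives examples and Section VII concludes. The proofs are in the appendices.

## II. Preliminaries

Let $Z\in[0,1]$ be a random cost with law $P$. Let $\alpha\in(0,1)$ and $L=\ln(1/\alpha)$. The definition and dual representation of EVaR [1] are

$$\mathrm{EVaR}_\alpha(Z)=\inf_{s>0}\frac{\ln\mathbb E e^{sZ}+L}{s}=\sup\{\mathbb E_QZ: D_{KL}(Q\,\|\,P)\le L\}.\tag{1}$$

Hoeffding's lemma gives $\mathrm{EVaR}_\alpha(Z)\le\mathbb EZ+\sqrt{L/2}$.

Write $\varphi(p)$ for the EVaR of a Bernoulli$(p)$ cost. By (1), $\varphi$ is concave and nondecreasing, it tends to $\varphi(0)=0$ as $p\to0$, and it equals $1$ exactly when $p\ge\alpha$. Hence $\varphi$ is strictly increasing on $[0,\alpha]$, and $\varphi(p)\ge p/\alpha$ there.

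For probability densities $p,q$, let $D_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The Hellinger distance $D_H$ is a metric. Its square is jointly convex, does not increase under measurable maps, and is at most both $D_{KL}(p\|q)$ and $\int|p-q|$. We write $p(f)$ for the mean of $f$ under $p$. On a finite set, every function $f<1$ satisfies

$$p(f)\le q\Big(\frac f{1-f}\Big)+D_H^2(p,q).\tag{2}$$

This follows by summing $2\sqrt{pq}\le(1-f)p+q/(1-f)$.

We also need a chain rule. Inequalities of this form are known [18], [19], and we include a short proof.

**Lemma 1.** *Let $P,Q$ be laws of a sequence $(Y_0,\dots,Y_T)$ that agree on $Y_0$. Let $p_t,q_t$ be their conditional laws of $Y_{t+1}$ given the past. Then*

$$D_H^2(P,Q)\le8\sum_{t<T}\mathbb E_PD_H^2(p_t,q_t).$$

*Proof.* See Appendix A. □

## III. EVaR Optimization from Samples

A *system* has a finite state space $\mathcal X$, finite action sets $\mathcal A(x)$, an initial state $x_0$ and a horizon $T$. It has at most $K$ state-action pairs, where $K\ge5$. It evolves by

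$$x_{t+1}\sim F(\cdot\,|x_t,a_t,w_t),$$

where $F$ is known and the $w_t$ are i.i.d. with an unknown law $\rho$.

The noise has finitely many independent coordinates, each with an arbitrary law on a standard Borel space. The kernel $F(\cdot|x,a,w)$ depends only on a known set $I(x,a)$ of coordinates. The controller observes these coordinates after acting. Two cases are of particular interest.

- *Shared noise.* There is one coordinate, such as a vector of demands or prices, and every state-action pair reads it.
- *Tabular MDPs.* There is one coordinate for each pair $(x,a)$, and its value is the next state. Then $N$ noise samples amount to $N$ sampled transitions per pair, as in [2].

The cost is $Z=C(x_T)$ for a known function $C:\mathcal X\to[0,1]$. Running and discounted costs are covered by storing their sum in the state (Section VI). Let $\Pi_H$ be the set of randomized policies that depend on the history of states and actions. The problem is

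$$V^*=\inf_{\mu\in\Pi_H}\mathrm{EVaR}^{\mu}_\alpha(Z).\tag{3}$$

The *empirical MDP* of samples $w^{(1)},\dots,w^{(N)}$ has kernel $\frac1N\sum_iF(\cdot|x,a,w^{(i)})$. SAA solves (3) in this MDP and runs the solution in the true system.

**Theorem 1.** *Let $N\ge T\ge8$ and $p\in(0,1)$. There is a system with shared noise and $K=3\lceil TN/p\rceil+3$ for which the following statements hold, for every $\alpha>p$ and every realization of the $N$ samples.*

*(1) The optimal EVaR is at most $\varphi(p)$, both in the true system and in the empirical MDP.*

*(2) Every $\mu\in\Pi_H$ that minimizes $\mathrm{EVaR}_\alpha$ in the empirical MDP has true expected cost*

$$\mathbb E^\mu Z\ge1-p-\exp\Big(-\frac{pT^2}{96N}\Big).$$

*Proof.* See Appendix B. □

For example, take $N=\lceil T^{3/2}\rceil$ and $p=T^{-1/4}$, and fix any $\alpha$. As $T$ grows, the worst-case cost reported by SAA tends to $0$, while the true mean cost of its policy tends to $1$. Yet $T\ln K/N\to0$, so by the next section the data are sufficient.

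The construction uses shared noise. It makes no claim about SAA with independent samples for each pair.

## IV. Executing Plans from the Empirical MDP

**Definition 1.** *A planner is a measurable map $\Phi$ from lists of $n$ noise values to $\Pi_H$, fixed before the data are drawn.*

A planner may optimize any objective, exactly or heuristically. It may even overfit on purpose.

Let $N=4n$, and arrange the samples in $n$ blocks of two pairs each. A *working set* is an array $D=(w_{j,b})$ with $1\le j\le n$ and $b\in\{0,1\}$. For $\sigma\in\{0,1\}^n$, write $D_\sigma=(w_{j,\sigma_j})_{j\le n}$. Fix an arbitrary default action for each time and state.

**Algorithm 1: Execution with Sample Insertion**

1. Form the working set $D$ by choosing one pair from each block, uniformly and independently.
2. For $t=0,\dots,T-1$, in the real state $x_t$:
   - (a) Repeat the following up to $nK$ times. Draw $\sigma$ uniformly, and simulate $\Phi(D_\sigma)$ from $x_0$ in the empirical MDP of $D_\sigma$. At the first run that is in state $x_t$ at time $t$, stop and let $a_t$ be its action at that time. If there is no such run, take the default action.
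   - (b) Apply $a_t$. Observe the next state and the coordinates $I(x_t,a_t)$ of the real noise.
   - (c) Draw $(j,b)$ uniformly, and overwrite these coordinates of $w_{j,b}$ by the observed values.

Given the data, define two laws on $\mathcal X$. The *real law* $\nu$ is the law of $x_T$ under Algorithm 1. The *simulated law* $\hat\nu$ is the law of $x_T$ when one sample is chosen uniformly from each block and the resulting plan is run in its own empirical MDP. The simulated law can be computed from the data. Put

$$\kappa(\delta)=\frac{480\,T\ln(K/\delta)}{n}.$$

**Theorem 2.** *Fix any system, noise law and planner, and let $\delta\in(0,1]$. Every event $E$ that depends on the data and has probability at least $\delta$ satisfies*

$$D_H^2\big(\mathbb E[\nu\,|E],\ \mathbb E[\hat\nu\,|E]\big)\le\kappa(\delta).\tag{4}$$

*Consequently, for any fixed $f:\mathcal X\to(-\infty,1)$, each of the inequalities*

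$$\nu(f)\le\hat\nu\Big(\frac f{1-f}\Big)+\kappa(\delta),\qquad \hat\nu(f)\le\nu\Big(\frac f{1-f}\Big)+\kappa(\delta)\tag{5}$$

*holds with probability at least $1-\delta$.*

*Proof.* See Appendix C. □

The idea is as follows. In a simulation, the noise that has just occurred always belongs to the data, and a planner can exploit this. Step 2(c) makes the same statement true in the real system. The remaining discrepancy comes from what the current state and action reveal about individual samples. They carry at most $\ln K$ nats in total, and subsampling makes the average share of one sample $O(\ln K/n)$.

We can now say which confidence level protects against sampling error.

**Theorem 3.** *(1) Fix any system, noise law and planner. If $\ln(1/\alpha)\ge16\,\kappa(\delta/n^2)$, then with probability at least $1-\delta$ the true expected cost of Algorithm 1 satisfies*

$$\mathbb EZ\le\mathrm{EVaR}^{\hat\nu}_\alpha(Z)+\ln(1/\alpha).\tag{6}$$

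*(2) Let $N\ge64\,T\ln K$ and $\ln(1/\alpha)\le T\ln K/(3072N)$. There are a system, a noise law and an EVaR-optimal planner such that, with probability at least $1/4$, the true expected cost of every policy exceeds the right side of (6).*

*Proof.* See Appendix D. □

Part (2) applies to all execution rules. For fixed $\delta$, the two radii agree up to a constant whenever $N$ is polynomially bounded in $K$. Part (1) holds even for a continuous noise, whose true and empirical laws are mutually singular.

## V. Sample Complexity of EVaR Optimization

A *learner* knows the system, but not $\rho$. It receives $N$ samples and returns a policy, which may use the noise coordinates it observes during execution. Let $N^*$ be the least $N$ such that every system with parameters $T,K$ has a learner with the following guarantee. For every $\rho$, with probability at least $1-\delta$, the returned policy has EVaR at most $V^*+\epsilon$. Define

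$$\Gamma=\frac1{\alpha\epsilon^2}+\frac{\alpha^{-1/\epsilon}}\epsilon.$$

As in [4], our learner searches over the parameter $s$ in (1). Set

$$s_0=\frac L\epsilon+2,\qquad\beta=\frac\epsilon{s_0},\qquad R=\frac{e^{s_0}}{s_0},\qquad\eta=\frac1{\lceil4/\beta\rceil},$$

$$\lambda_1=\frac1{24R},\qquad\lambda_2=\min\Big\{\lambda_1,\frac\epsilon{48(1+L)}\Big\}.$$

Let $\mathcal G$ be the set of triples $(s,c,\lambda)$ such that $L/s-L/s_0$ and $c$ lie in $\{0,\eta,2\eta,\dots,1\}$ and $\lambda\in\{\lambda_1,\lambda_2\}$. Put $\delta'=\delta/(3|\mathcal G|)$.

**Algorithm 2: Sample-Based EVaR Optimization**

1. Take the least $n$ with $\kappa:=\kappa(\delta')\le1/(1500\,\Gamma)$, and draw $4n$ samples.
2. For each $(s,c,\lambda)\in\mathcal G$:
   - (a) Set $v=(e^{s(C-c)}-1)/s$ and $f=\lambda v$. Let the planner minimize the empirical mean of $f/(1-f)$ at time $T$, by backward induction.
   - (b) Let $J$ be the average of its optimal values over $\lceil\kappa^{-2}\ln(2/\delta')\rceil$ independent uniform choices of one sample per block.
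   - (c) Set $U=c+L/s+(J+2\kappa)/\lambda$.
3. Return Algorithm 1 for the planner with the smallest $U$.

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ such that, for all $T\ge1$, $K\ge5$, $\alpha\in(0,1)$ and $\epsilon,\delta\in(0,1/8]$,*

$$c_1\,T\,\Gamma\ln\frac K\delta\ \le\ N^*\ \le\ c_2\,T\,\Gamma\ln\frac{K(1+L)}{\epsilon\delta}.$$

*Algorithm 2 attains the upper bound. With probability at least $1-\delta$, its policy $\hat\mu$ satisfies*

$$\mathrm{EVaR}^{\hat\mu}_\alpha(Z)\le\min_{\mathcal G}U\le V^*+\epsilon.$$

*Proof.* See Appendix E. □

The bounds agree up to an absolute constant when $K\ge(1+L)/\epsilon$. The second term of $\Gamma$ is the price of the KL ball: an event of probability $\epsilon\alpha^{1/\epsilon}$ can raise EVaR by $\epsilon$. Both algorithms use a number of operations and evaluations of $F$ that is polynomial in $K$, $T$ and $N$.

## VI. Examples

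We first consider the discounted objective of [2]. Let the system have $d$ state-action pairs and running costs $C(x,a)\in[0,1]$. Put $Z_\gamma=(1-\gamma)\sum_{t\ge0}\gamma^tC(x_t,a_t)$.

**Corollary 1.** *Let $\epsilon,\delta\le1/8$ and $\gamma<1$. With probability at least $1-\delta$, an $\epsilon$-optimal policy for $\mathrm{EVaR}_\alpha(Z_\gamma)$ can be learned from*

$$N=O\Big(\frac\Gamma{1-\gamma}\,\ln\frac{1+L}\epsilon\,\ln\frac{d(1+L)}{(1-\gamma)\epsilon\delta}\Big)$$

*noise samples.*

*Proof.* See Appendix F. □

In the tabular case, $N$ is the number of samples per state-action pair whose scaling is left open in [2].

Since $d$ appears in a single logarithm, the bound remains informative for exponentially large systems. Consider an inventory of $m$ products, each with at most $q$ stock levels and $q$ order sizes, driven by an observed demand vector. Then $\ln d\le2m\ln q$. The number of demand samples needed is therefore linear in $m$, whatever the dependence between the products. Factored MDPs are covered as well, with one noise coordinate for each factor and each configuration of its parents.

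## VII. Conclusion

We have shown that EVaR alone does not protect an SAA policy against sampling error. With sample insertion, it protects the plans of any planner, at a radius governed by $T\ln K/N$. The same execution rule attains the optimal sample complexity for EVaR optimization.

Our controller is randomized, observes the noise it reads, and takes time polynomial in $K$. Whether the same rates hold for Markov policies, or for an unobserved shared noise, remains open. Our lower bounds are for a finite horizon, and we have not shown that all the logarithms in Corollary 1 are needed.

## Appendix A: Proof of Lemma 1

Let $\Delta(p,q)=\int(p-q)^2/(p+q)$. Then

$$D_H^2\le\Delta\le2D_H^2,\qquad\int\frac{p^2}{p+q}=\frac12+\frac{\Delta(p,q)}4.$$

Let $a,b$ be the densities of $(Y_0,\dots,Y_t)$ under $P,Q$ at a given history. Suppose $ab>0$. Substituting $p_t=[(ap_t+bq_t)+b(p_t-q_t)]/(a+b)$ and integrating over $Y_{t+1}$ gives

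$$\int\frac{a^2p_t^2}{ap_t+bq_t}-\frac{a^2}{a+b}=\frac{a^2b^2}{(a+b)^2}\int\frac{(p_t-q_t)^2}{ap_t+bq_t}\le a\,\Delta(p_t,q_t).$$

The inequality uses $ap_t+bq_t\ge\min(a,b)(p_t+q_t)$. If $ab=0$, the left side vanishes. Integrating over histories and summing over $t$ yields $\Delta(P,Q)/4\le\sum_t\mathbb E_P\Delta(p_t,q_t)$, which proves the lemma.

## Appendix B: Proof of Theorem 1

Let $M=\lceil TN/p\rceil$ and $g=pT/(32N)$. The noise $w$ is uniform on $\{1,\dots,M\}$. The states are $x_0$, two absorbing states *safe* and *fail*, and states *offer*$(y)$ and *hold*$(y)$ for $1\le y\le M$. A *fresh offer* has label $w$ with probability $1/2$, and an independent uniform label otherwise. The transitions are as follows.

- From $x_0$, the system moves to a fresh offer.
- At *offer*$(y)$, the action *redraw* leads to *fail* with probability $g$, and to a fresh offer otherwise.
- At *offer*$(y)$, the action *accept* leads to *safe* with probability $1-p$, and to *hold*$(y)$ otherwise.
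- From *hold*$(y)$, the system moves to *safe* if $w=y$, and stays otherwise.

The terminal cost is $0$ at *safe* and $1$ elsewhere. There are $3M+3$ state-action pairs. Accepting the first offer gives $\Pr(Z=1)\le p$ under any noise law, which proves (1).

Since $p<\alpha$ and $\varphi$ is strictly increasing on $[0,\alpha]$, an empirically optimal policy minimizes the empirical probability of $Z=1$. Call a label *unseen* if it is not among the samples. Consider an unseen offer at a time $1\le t\le T/2$ in the empirical MDP.

Accepting it gives $Z=1$ with probability exactly $p$. Now suppose we redraw once and then accept. With probability at least $1/2$, the new label has empirical mass at least $1/N$. There are then $T-t-2\ge T/4$ chances to leave its *hold* state. So the probability of $Z=1$ is at most

$$g+\frac p2\Big[1+\Big(1-\frac1N\Big)^{T/4}\Big]\le g+p\Big(1-\frac T{16N}\Big)<p.$$

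Thus accepting is strictly suboptimal. By induction on $t\le T/2$, every history of unseen offers and redraws has positive empirical probability under an optimal policy, and that policy redraws after it with probability one.

In the true system, successive offers have independent uniform labels. The first $\lfloor T/2\rfloor$ labels are all unseen with probability at least $1-TN/(2M)\ge1-p$. On this event, the policy avoids *fail* with probability at most $(1-g)^{\lfloor T/2\rfloor}\le e^{-gT/3}$. This proves (2).

## Appendix C: Proof of Theorem 2

Fix $E$ and put $\iota=\ln(K/\delta)\ge1$. Expectations involving $D$ below are taken with $D\sim\rho^{\otimes2n}$. Let $G(D)$ be the density, with respect to this law, of the initial working set conditioned on $E$.

For $u=(x,a)$, let $o_t(u|D)$ be the probability that one simulated run in step 2(a) is at $u$ at time $t$. Let $o_t(x|D)$ be the law of its state. Let $o_t^{j,b}(u|D)$ be the probability of $u$ conditioned on $\sigma_j=b$. Then $o_t=(o_t^{j,0}+o_t^{j,1})/2$, and $o_t^{j,b}$ does not depend on $w_{j,1-b}$.

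For fixed $t$, put $h_j(D)=D_H(o_t^{j,0},o_t^{j,1})$. Let $\tilde D^{j,b}$ be $D$ with $w_{j,b}$ replaced by an independent copy.

**Lemma 2.** *For every $D$, we have $\sum_jh_j(D)^2\le4\ln K$. Moreover, for $b\in\{0,1\}$,*

$$\sum_j\mathbb E\Big(\sqrt{G(D)}-\sqrt{G(\tilde D^{j,b})}\Big)^2\le2\ln(1/\delta).$$

*Proof.* Fix $D$, and let $u$ be the random simulated pair at time $t$. Its mutual information with $\sigma_j$ satisfies

$$\mathcal I(\sigma_j;u)=\frac12\sum_bD_{KL}(o_t^{j,b}\|o_t)\ge\frac12\sum_bD_H^2(o_t^{j,b},o_t)\ge\frac{h_j^2}4.$$

The $\sigma_j$ are independent, so $\sum_j\mathcal I(\sigma_j;u)\le\mathcal I(\sigma;u)\le\ln K$. This proves the first claim.

For the second claim, index the $2n$ independent pairs in the data by $(j,r)$, $r\in\{0,1\}$. For a set $S$ of indices, put

$$G_S=\frac{\Pr(E\mid\text{the pairs in }S)}{\Pr(E)},\qquad k(S)=\mathbb E[G_S\ln G_S]\in[0,\ln(1/\delta)].$$

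Write $\mathrm{Ent}(Y)=\mathbb E[Y\ln Y]-\mathbb EY\ln\mathbb EY$. A subscript on $\mathrm{Ent}$ or $\mathrm{Var}$ means that only that pair is integrated. For $i\notin S$, define

$$k(i|S)=k(S\cup\{i\})-k(S)=\mathbb E\,\mathrm{Ent}_i(G_{S\cup\{i\}}).$$

The functional $\mathrm{Ent}$ is convex. By Jensen's inequality, $k(i|S)$ is therefore nondecreasing in $S$.

Step 1 selects $S_r=\{(j,r_j):j\le n\}$ for a uniform $r\in\{0,1\}^n$, so $G$ is the average of the functions $G_{S_r}$. The map $Y\mapsto\mathrm{Var}\sqrt Y$ is convex. It is at most $\mathrm{Ent}(Y)$, because $D_H^2\le D_{KL}$. With $S_r^{-j}=S_r\setminus\{(j,r_j)\}$, we obtain

$$\sum_j\mathbb E\,\mathrm{Var}_j\sqrt G\le\mathbb E_r\sum_jk\big((j,r_j)\,|\,S_r^{-j}\big)=\mathbb E_r\sum_jk\big((j,1-r_j)\,|\,S_r^{-j}\big).$$

The equality holds because $S_r^{-j}$ does not depend on $r_j$. In the last sum, enlarge $S_r^{-j}$ to $S_r\cup\{(i,1-r_i):i<j\}$. The sum then telescopes to at most $\ln(1/\delta)$.

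Finally, the $j$th term in the lemma is twice the expected variance of $\sqrt G$ over one member of pair $j$. It is therefore at most $2\,\mathbb E\,\mathrm{Var}_j\sqrt G$. □

**An auxiliary process.** Conditioned on $E$, Algorithm 1 is a Markov process on pairs $(D,x)$, started from the density $G$ and the state $x_0$. One step draws an action $a$, a uniform $(j,b)$, a noise $y\sim\rho$, and a state $x'\sim F(\cdot|u,y)$, where $u=(x,a)$. It moves to $(D^y,x')$. Here $D^y$ is $D$ with the coordinates $I(u)$ of $w_{j,b}$ replaced by those of $y$.

We construct a second process, with the same initial law, in which $(D,x)$ has density

$$G(D)\,o_t(x|D)\tag{7}$$

at every time $t$. Fix $t$, and put

$$W(D,u,j,b)=G(D)\,o_t^{j,b}(u|D),\qquad W^y=W(D^y,u,j,b),\qquad\bar W=\int W^y\rho(dy).$$

From $(D,x)$, the auxiliary process draws $(a,j,b)$ with probability proportional to $W$. It then draws $y$ with density $W^y/\bar W$ with respect to $\rho$, draws $x'\sim F(\cdot|u,y)$, and moves to $(D^y,x')$. The choices made on null sets are irrelevant.

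Suppose that (7) holds at time $t$. Then $(D,u,j,b)$ has density $W/(2n)$. Since the noise coordinates are independent under $\rho$, drawing $y$ resamples the overwritten coordinates from their conditional law under this density. Hence $(D^y,u,j,b)$ also has density $W/(2n)$. The state $x'$ is generated from the entry $(j,b)$ of $D^y$, because $F$ reads only the coordinates $I(u)$. So the new density is

$$\frac{G(D)}{2n}\sum_{u,j,b}o_t^{j,b}(u|D)\,F(x'|u,w_{j,b})=G(D)\,o_{t+1}(x'|D).$$

The equality holds because a simulated transition uses $w_{j,\sigma_j}$ for an independent uniform $j$. This proves (7) by induction.

In particular, the final state of the auxiliary process has law $\mathbb E[\hat\nu|E]$. The final state of the real process has law $\mathbb E[\nu|E]$.

**Comparison of one step.** Start both kernels from (7). Their expected squared Hellinger distance equals the squared Hellinger distance between the resulting laws of $(D,u,j,b,y)$, since $x'$ is drawn by the same rule in both.

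Take as reference measure the product of $\rho^{\otimes2n}$, counting measure on $u$, the uniform law on $(j,b)$, and $\rho$. Consider the densities

$$A_1=WW^y/\bar W,\qquad A_2=W,\qquad A_3=G\,o_t(u|D),$$

and let $A_4$ be the density under the real kernel. The auxiliary kernel gives $A_1$. We bound the three consecutive distances.

*From $A_1$ to $A_2$.* Integrating out the old values of the overwritten coordinates gives

$$D_H^2(A_1,A_2)=\frac1{2n}\sum_{j,b,u}\mathbb E\big(\sqrt{W^y}-\sqrt{\bar W}\big)^2.$$

Every $Y\ge0$ satisfies

$$\mathbb E(\sqrt Y-\sqrt{\mathbb EY})^2=2\sqrt{\mathbb EY}\,(\sqrt{\mathbb EY}-\mathbb E\sqrt Y)\le2\,\mathrm{Var}\sqrt Y.$$

Also, the expected variance over some coordinates of $w_{j,b}$ is at most the expected variance over all of them. Writing $\tilde D=\tilde D^{j,b}$ and using the Euclidean norm in $u$, we get

$$D_H^2(A_1,A_2)\le\frac1{2n}\sum_{j,b}\mathbb E\Big\|\sqrt{W(D,\cdot,j,b)}-\sqrt{W(\tilde D,\cdot,j,b)}\Big\|^2.$$

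The unit vector $(o_t^{j,1-b})^{1/2}$ is the same for $D$ and $\tilde D$. Compare each of the two terms with the corresponding multiple of this vector. By the triangle inequality, the norm above is at most

$$\sqrt{G(D)}\,h_j(D)+\Big|\sqrt{G(D)}-\sqrt{G(\tilde D)}\Big|+\sqrt{G(\tilde D)}\,h_j(\tilde D).$$

Now square, use $\mathbb EG=1$ and the fact that $\tilde D$ has the law of $D$, and apply Lemma 2. This gives

$$D_H^2(A_1,A_2)\le\frac{3\,(8\ln K+2\ln(1/\delta))}n\le\frac{24\iota}n.$$

*From $A_2$ to $A_3$.* By convexity, $D_H^2(o_t^{j,b},o_t)\le h_j^2/2$. Lemma 2 then gives $D_H^2(A_2,A_3)\le2\iota/n$.

*From $A_3$ to $A_4$.* When step 2(a) finds a run, its action has law $o_t(x,a|D)/o_t(x|D)$, as under $A_3$. Under (7), the probability that it finds none is

$$\mathbb E\Big[G(D)\sum_xo_t(x|D)\big(1-o_t(x|D)\big)^{nK}\Big]\le\frac1n,$$

because $z(1-z)^m\le1/m$ on $[0,1]$. Hence $D_H^2(A_3,A_4)\le2/n$.

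By the triangle inequality, $D_H^2(A_1,A_4)\le(\sqrt{24}+2\sqrt2)^2\iota/n\le60\iota/n$. Apply Lemma 1 with $P$ the auxiliary process, and keep only the final state. This proves (4).

**Proof of (5).** Let $E$ be the event that one given inequality in (5) fails, and suppose $\Pr(E)\ge\delta$. Both sides of that inequality are affine in $(\nu,\hat\nu)$. It therefore also fails for $\mathbb E[\nu|E]$ and $\mathbb E[\hat\nu|E]$. This contradicts (2) and (4).

## Appendix D: Proof of Theorem 3

**Part (1).** Let $\kappa=\kappa(\delta/n^2)$. The right side of (6) increases with $L$, and (6) is trivial for $L\ge1$. We may therefore assume $L=16\kappa<1$.

Apply (5) to $f=\lambda(C-c)$ for all $\lambda\in\{2^{-2},\dots,2^{-n-1}\}$ and $c\in\{1/n,\dots,1\}$. For these functions, $f/(1-f)\le f+2f^2$. Let $V$ be the variance of $C$ under $\hat\nu$, and take $c$ within $1/n$ of $\hat\nu(C)$. With probability at least $1-\delta$, all the listed $\lambda$ satisfy

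$$\nu(C)\le\hat\nu(C)+2\lambda(V+n^{-2})+\kappa/\lambda.$$

Put $\theta=\min\{1,\sqrt{L/V}\}$, with $\theta=1$ if $V=0$. Since $\theta\ge\sqrt L\ge8/\sqrt n$, one listed $\lambda$ lies in $(\theta/8,\theta/4]$. For this value,

$$\frac\kappa\lambda\le\frac L{2\theta}\le\frac{\theta V+L}2,\qquad\text{and hence}\qquad\nu(C)\le\hat\nu(C)+\theta V+L.$$

The function $1+\theta(C-\hat\nu(C))$ is a probability density with respect to $\hat\nu$. Its KL divergence is at most its $\chi^2$ divergence, which is $\theta^2V\le L$. By (1), $\mathrm{EVaR}_\alpha^{\hat\nu}(Z)\ge\hat\nu(C)+\theta V$. This proves (6).

**The arm system.** Let $k=\lfloor(K-1)/2\rfloor\ge2$, so that $\ln k\ge\frac13\ln K$. The noise has $k$ independent Bernoulli coordinates with means $q_1,\dots,q_k$. At $x_0$ the controller chooses an arm $i$, and it has no later choices. At each of the $T$ steps, the system moves to an absorbing state *fail* if coordinate $i$ equals $1$. Otherwise it moves to, or stays in, state $i$. The cost is the indicator of *fail*.

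There are $2k+1\le K$ state-action pairs. Arm $i$ fails with probability $1-(1-q_i)^T$.

**Part (2).** Let every $q_i$ equal $q'=1/(2T)$. Then every policy has expected cost $1-(1-q')^T$. The planner chooses an arm with the smallest empirical frequency of ones, which is EVaR-optimal for every $\alpha$.

Put $\theta^2=T\ln k/(16N)$ and $q=(1-2\theta)q'$. The assumption on $N$ gives $\theta\le1/32$ and $\theta Nq'\ge1$.

Consider the event that a given coordinate has at most $\lceil Nq\rceil$ ones among the $N$ samples. Under mean $q$, this event has probability at least $1/2$, since a Binomial$(N,q)$ median is at most $\lceil Nq\rceil$ [20]. Let $\pi$ be its probability under mean $q'$. By data processing,

$$\frac12\ln\frac1\pi-\ln2\le N D_{KL}\big(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(q')\big)\le\frac{N(q-q')^2}{q'(1-q')}\le\frac{\ln k}4.$$

Thus $\pi\ge1/(4\sqrt k)$. With probability at least $1-e^{-\sqrt k/4}\ge1/4$, some arm therefore has frequency at most $(1-\theta)q'$ in the full data.

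On each subsample, the planner does at least as well as this arm. The function $z\mapsto1-(1-z)^T$ is concave, so averaging over subsamples gives

$$\hat\nu(C)\le1-\big(1-(1-\theta)q'\big)^T\le1-(1-q')^T-\theta/4.$$

Finally, $L\le\theta^2/64$ implies $\sqrt{L/2}+L<\theta/4$. Since $\mathrm{EVaR}^{\hat\nu}_\alpha(Z)\le\hat\nu(C)+\sqrt{L/2}$, inequality (6) fails for every policy.

## Appendix E: Proof of Theorem 4

### Upper bound

Fix a triple in $\mathcal G$. Since $s\le s_0$, we have $-1\le v\le R$, and so $|f|\le1/24$. Put $g=f/(1-f)$, and note that

$$\frac g{1-g}=\frac f{1-2f}\le f+4f^2.$$

Each of the following statements holds with probability at least $1-\delta'$.

- We have $\nu(f)\le\hat\nu(g)+\kappa$, by Theorem 2.
- We have $|J-\hat\nu(g)|\le\kappa$, by Hoeffding's inequality.
- We have $\hat\nu(g)\le\inf_\mu\mathbb E^\mu[f/(1-2f)]+\kappa$.

For the third statement, take a deterministic Markov policy that attains the infimum in the true system. Apply Theorem 2 to the planner that always returns this policy, with its actions as the defaults. Algorithm 1 then executes exactly this policy, so the second inequality in (5) bounds its simulated mean of $g$. Our planner has no larger simulated mean on any subsample.

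By a union bound, with probability at least $1-\delta$ all three statements hold for all triples. From (1) and $\ln z\le z-1$, every policy has $\mathrm{EVaR}_\alpha(Z)\le c+L/s+\mathbb Ev$. The first two statements therefore show that the policy of each triple has EVaR at most its $U$. The last two show that, for every policy $\mu$,

$$U\le c+L/s+\mathbb E^\mu v+4\lambda\,\mathbb E^\mu v^2+4\kappa/\lambda.\tag{8}$$

It remains to choose, for a given $\mu$, a triple for which the right side is at most $\mathrm{EVaR}^\mu_\alpha(Z)+\epsilon$.

Under $\mu$, put

$$m(s)=\frac{\ln\mathbb Ee^{sZ}}s,\qquad\xi_s=\frac{e^{sZ}}{\mathbb Ee^{sZ}},\qquad\ell(s)=\mathbb E[\xi_s\ln\xi_s].$$

Both $m$ and $\ell$ are continuous and nondecreasing, and $\ell(0)=0$. The derivative of $m(s)+L/s$ is $(\ell(s)-L)/s^2$.

Given $s$, let $c$ be $m(s)$ rounded up to the grid. Then $v=(\theta\xi_s-1)/s$ with $1-s\eta\le\theta\le1$ and $\theta>0$. Hence

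$$c+\mathbb Ev\le m(s)+\eta,\qquad\mathbb Ev^2\le\mathrm{Var}(\xi_s)/s^2+\eta^2.\tag{9}$$

Next we bound the variance. If $s\le2$, then $\xi_s/s$ lies in an interval of length $(e^2-1)/2$, so $\mathrm{Var}(\xi_s)/s^2\le3$. If $s\ge2$, we use $\xi_s\le e^s$ and the fact that

$$\frac{z\ln z-z+1}{(z-1)^2}=\int_0^1\frac{1-r}{1+r(z-1)}\,dr$$

decreases in $z$. Whenever $\ell(s)\le L$, this gives

$$\frac{\mathrm{Var}(\xi_s)}{s^2}\le\frac L{s^2}\cdot\frac{(e^s-1)^2}{se^s-e^s+1}\le\frac{2Le^s}{s^3}.\tag{10}$$

At $s=s_0$, the right side is at most $2\beta R$. The choice of parameters also gives

$$L/s_0=\epsilon-2\beta,\qquad\eta\le\beta/4,\qquad\eta^2\le\beta R,\qquad R/\beta\le e^2\Gamma.$$

The last relation implies $4\kappa/\lambda_1=96\kappa R\le\beta/2$.

*Case 1: $\ell(s_0)\le L$.* The infimum in (1) may be restricted to $s\ge s_0$, so $m(s_0)\le\mathrm{EVaR}^\mu_\alpha(Z)$. Take $s=s_0$ and $\lambda=\lambda_1$. Then $\mathbb Ev^2\le3\beta R$, and (8) and (9) give

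$$U-\mathrm{EVaR}^\mu_\alpha(Z)\le\eta+(\epsilon-2\beta)+\frac\beta2+\frac\beta2\le\epsilon.$$

*Case 2: $\ell(s_0)>L$.* The infimum in (1) is attained at some $s^*<s_0$ with $\ell(s^*)=L$. Since EVaR is at most $1$, we have $L/s^*\le1$. Round $L/s^*$ up to a grid value $L/s$. Then $s\le s^*$, so

$$\ell(s)\le L,\qquad m(s)+L/s\le\mathrm{EVaR}^\mu_\alpha(Z)+\eta.$$

The function $e^s/s^3$ is log-convex, so its maximum on $[2,s_0]$ is at an endpoint. Together with (9), (10) and the bound for $s\le2$, this gives $\mathbb Ev^2\le3(1+L)+3\beta R$. With $\lambda=\lambda_2$,

$$U-\mathrm{EVaR}^\mu_\alpha(Z)\le2\eta+\frac\epsilon4+\frac\beta2+\max\Big\{\frac\beta2,\frac{192\kappa(1+L)}\epsilon\Big\}\le\epsilon.$$

The last step uses $\beta\le\epsilon/2$ and $(1+L)/\epsilon^2\le\Gamma$.

Taking the infimum over $\mu$ gives $\min U\le V^*+\epsilon$. Since $|\mathcal G|=O((1+L)^2/\epsilon^4)$, the sample size has the stated order.

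### Lower bound

We use the arm system of Appendix D with $q_i=1-e^{-h_i/T}$. Arm $i$ then fails with probability $p(h_i)$, where $p(h)=1-e^{-h}$. Call a pair $0\le h<h'$ *separated* if

$$\varphi\Big(\frac{p(h)+p(h')}2\Big)>\varphi(p(h))+\epsilon.$$

Fix such a pair, and put $r=\sqrt{h'}-\sqrt h$. In model $i\ge1$, arm $i$ has parameter $h$ and all other arms have $h'$. In model $0$, all arms have $h'$. Let $P_i$ be the law of the data and the learner's randomness in model $i$.

Let $E_i$ be the event that the returned policy chooses arm $i$ with probability greater than $1/2$. These events are disjoint. By separation, a correct learner has $P_i(E_i)\ge1-\delta$.

Each noise coordinate has the law of the indicator that a Poisson variable with mean $h_i/T$ is positive. Data processing gives

$$D_{KL}(P_i\|P_0)\le\frac NT\cdot\frac{(h'-h)^2}{h'}\le\frac{4Nr^2}T,\qquad\int\sqrt{dP_1\,dP_2}\ge e^{-Nr^2/T}.$$

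The average of $P_i(E_i)$ over $i$ is at least $7/8$, and the average of $P_0(E_i)$ is at most $1/k$. By data processing and convexity,

$$\frac{4Nr^2}T\ge D_{KL}\big(\mathrm{Ber}(7/8)\,\|\,\mathrm{Ber}(1/k)\big)\ge\frac{\ln k}4.$$

Moreover, by the Cauchy–Schwarz inequality,

$$2\delta\ge P_1(E_1^c)+P_2(E_1)\ge\int\min(dP_1,dP_2)\ge\tfrac12e^{-2Nr^2/T}.$$

Since $\delta\le1/8$, these two bounds show that $N$ is at least an absolute constant times $T\ln(K/\delta)/r^2$. It remains to find one separated pair for each term of $\Gamma$.

*The exponential term.* For $z\in(0,1]$ and $p=ze^{-L/z}$, we have $D_{KL}(\mathrm{Ber}(z)\|\mathrm{Ber}(p))\le z\ln(z/p)=L$. Hence $\varphi(ze^{-L/z})\ge z$.

Take $h=0$ and $h'=6\epsilon\alpha^{1/\epsilon}\le1$. Then $p(h')/2\ge h'/4>\epsilon e^{-L/\epsilon}$. Choosing $z$ slightly above $\epsilon$ shows that this pair is separated. Here $r^2=6\epsilon\alpha^{1/\epsilon}$.

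*The polynomial term.* Let $M=\lfloor1/(8\epsilon)\rfloor\ge1/(16\epsilon)$, and consider the parameters $(j/M)^2\alpha$ for $0\le j\le M$. Along this sequence, $\varphi(p(h))$ rises from $0$ to $\varphi(p(\alpha))\ge\varphi(\alpha/2)\ge1/2$.

Some consecutive pair therefore has an increment of at least $1/(2M)\ge4\epsilon$. By concavity of $\varphi$, that pair is separated. Here $r^2=\alpha/M^2\le256\alpha\epsilon^2$.

Taking the better of the two pairs proves the lower bound.

## Appendix F: Proof of Corollary 1

We store the accumulated cost in the state, as in [21]. Put

$$\zeta=\frac\epsilon{4(1+L/\epsilon)},\qquad T=\Big\lceil\frac{\ln(1/\zeta)}{1-\gamma}\Big\rceil.$$

Round each of the first $T$ terms of $Z_\gamma$ down to a multiple of $\zeta/T$, and let $Z$ be their sum. Then $Z\le Z_\gamma\le Z+2\zeta$ on every trajectory. Adding the time and the partial sum to the state gives a system with terminal cost $Z$ and $K\le d(T+1)(T/\zeta+1)$.

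Apply Theorem 4 with accuracy $\epsilon'=\epsilon-2\zeta$, and act arbitrarily after time $T$. By monotonicity and translation invariance of EVaR, the resulting policy is $\epsilon$-optimal for $Z_\gamma$. Since $\epsilon'\ge\epsilon/2$ and $L/\epsilon'\le L/\epsilon+1$, replacing $\epsilon$ by $\epsilon'$ multiplies $\Gamma$ by at most $2e$. Substituting $T$ and $K$ gives the stated bound.
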